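# Finding Small Abstractions of Markov Decision Processes: Tight Bounds for Safety Properties that Hold with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-refinement is used in the hope that if a small abstraction proves a property, then a small one will be found. We determine how far this hope is justified for explicitly given Markov decision processes (MDPs). Suppose that an unknown abstraction with $k$ states proves a safe-PCTL formula with $r$ probabilistic operators, with a relative margin $\varepsilon$ in the thresholds, and that all nonzero transition probabilities are at least $2^{-b}$. We find in polynomial time an abstraction with $(kb/\varepsilon)^{O(r\log k)}$ states that proves the formula, however large the MDP is. The exponent $\log k$ is optimal unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$, and no polynomial in $k$ can be achieved unless $\mathsf P=\mathsf{NP}$. Both lower bounds hold for one reachability formula, transition probabilities in $\{\frac13,\frac12,\frac23,1\}$ and any constant margin. For reachability in MDPs of expected duration at most $h$, we give a refinement loop that reaches additive error $\varepsilon$ with a number of states polynomial in $k$, $h$ and $\log(1/\varepsilon)$. On acyclic MDPs it needs no margin.

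## 1. Introduction

An abstraction of an MDP merges states and gives each merged state the transitions of all its members. If the abstraction satisfies a safety property, so does the MDP. A small abstraction is therefore a short proof, and abstraction-refinement is a search for such a proof. Chadha and Viswanathan [2008] developed counterexample guided abstraction-refinement (CEGAR) for MDPs and the safety fragment of PCTL, and proved that each of their refinement steps makes progress. Progress guarantees termination, but it says nothing about the size of the final abstraction.

**Example 1.1.** Let the initial state $q_I$ move to $c_n$ with probability $\frac13$ and halt otherwise. Let $c_i$ move to $c_{i-1}$ with probability $1$, and let only $c_0$ satisfy $P$. The three classes $\{q_I\}$, $\{c_1,\dots,c_n\}$, $\{c_0\}$ prove $\mathcal P_{\le1/2}(\Diamond P)$. Now run the loop of Chadha and Viswanathan from the coarsest abstraction. Once $c_0,\dots,c_j$ have been separated, the counterexample is the path from the remaining class through $c_j,\dots,c_0$, and refinement separates $c_{j+1}$. The loop stops with $n+2$ classes.

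One could blame the refinement rule, and many other rules have been proposed. We ask a question that concerns all of them. *If some abstraction with $k$ states proves the property, how small an abstraction can an efficient procedure be guaranteed to find?*

For reachability in non-probabilistic systems the question is trivial, since three classes always suffice: the bad states, the other states that can reach them, and the rest. For MDPs the analogous construction groups states by their maximal probability of reaching a bad state. These probabilities may all differ even when a small abstraction exists. Rounding them does not help in any obvious way, because rounding errors accumulate along executions, and executions may be exponentially long.

We show that the answer is $k^{\Theta(\log k)}$ for a fixed formula, a fixed margin and transition probabilities bounded away from zero. The lower bound is under a standard complexity assumption. Both bounds come from viewing an abstraction as an inductive upper bound on probabilities that takes few distinct values. What matters about these values is the approximate pattern of the gaps between them. A single set of quasi-polynomial size contains every relevant pattern, and this gives the algorithm. On the other hand, there are quasi-polynomially many small patterns that cannot be packed into few points, and deciding which of them a proof needs is hard.

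### 1.1 Our Contributions

All MDPs are finite and given explicitly.

1. We give a deterministic polynomial time algorithm for all of safe-PCTL (Theorem 3.3). If a $k$-state abstraction proves the formula with margin $\varepsilon$, the algorithm proves it with $(kb/\varepsilon)^{O(r\log k)}$ states. Here $r$ is the number of probabilistic operators and $2^{-b}$ bounds the nonzero transition probabilities from below. The algorithm is told neither $k$ nor $\varepsilon$.
2. We prove a matching lower bound in $k$ (Theorem 4.1). Fix any small $\beta>0$, and suppose that $k$ states suffice to prove $\mathcal P_{\le\beta}(\Diamond P)$. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$, no polynomial time algorithm always proves even $\mathcal P_{\le1-\beta}(\Diamond P)$ with $k^{(\log k)/200}$ states. Unless $\mathsf P=\mathsf{NP}$, none does so with $k^{O(1)}$ states. This covers CEGAR with any polynomial time rules for choosing counterexamples and splitting classes.
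3. For reachability in MDPs of expected duration at most $h$, we give a refinement loop guided by spurious schedulers (Theorem 5.1). It comes within an additive $\varepsilon$ of the bound proved by a $k$-state abstraction after $O(k\log(2h/\varepsilon))$ refinements. For acyclic MDPs of depth $h$ whose probabilities are multiples of $1/B$, it proves the original bound with $\mathrm{poly}(k,h,\log B)$ states (Theorem 5.2).

### 1.2 Outline of the Paper

Section 2 fixes notation and relates abstractions to certificates with few values. Section 3 gives the algorithm for safe-PCTL, and Section 4 the lower bound. Section 5 treats MDPs of bounded duration. Section 6 discusses earlier work and the sources of our techniques.

## 2. Preliminaries

We follow the definitions of Chadha and Viswanathan [2008]. Background on model checking can be found in [Baier and Katoen 2008]. Logarithms are to base 2.

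### 2.1 MDPs, Abstractions and Safe-PCTL

**Markov decision processes.** An MDP $\mathcal M=(Q,q_I,\delta,\mathsf L)$ has a finite set of states $Q$, an initial state $q_I$ and a labeling $\mathsf L$ of states by sets of propositions. Each state $q$ has a finite nonempty set $\delta(q)$ of rational sub-probability measures on $Q$, called transitions. We write $\mu(f)=\sum_q\mu(q)f(q)$.

**Abstractions.** Let $\equiv$ be an equivalence on $Q$ that relates only states with equal labels. The *abstraction* $\mathcal M_\equiv$ has the classes as its states, with $[q_I]$ initial. The transitions of $[q]$ are the measures $[\mu]$ induced on classes by the transitions $\mu\in\delta(q')$ with $q'\equiv q$.

**Safe-PCTL.** *Liveness formulas* are given by
$$\varphi::=\mathsf{tt}\mid\mathsf{ff}\mid P\mid\neg P\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\mathcal P_{\triangleleft p}(\mathsf X\varphi)\mid\neg\mathcal P_{\triangleleft p}(\varphi\,\mathcal U\varphi),$$
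where $\triangleleft\in\{<,\le\}$ and $p\in[0,1]$ is rational. A state satisfies $\mathcal P_{\triangleleft p}(\cdot)$ if the maximal probability of the path formula over all schedulers is $\triangleleft\,p$. A *safety formula* is the negation of a liveness formula, and $\Diamond P$ stands for $\mathsf{tt}\,\mathcal U P$.

If $\mathcal M_\equiv$ satisfies a safety formula $\psi$, so does $\mathcal M$ [Chadha and Viswanathan 2008]. We then say that $\mathcal M_\equiv$ *proves* $\psi$. This can be checked in polynomial time [Bianco and de Alfaro 1995].

**Definition.** For a formula $\psi$, let $\psi^\varepsilon$ be obtained by replacing every threshold $p$ by $p/(1+\varepsilon)$. An abstraction proves a safety formula $\psi$ *with margin $\varepsilon$* if it satisfies $\psi^\varepsilon$.

### 2.2 Certificates

**Definition.** Let $Y,Z\subseteq Q$. A *$(Y,Z)$-certificate* is a function $f:Q\to[0,1]$ that equals $1$ on $Z$ and satisfies $\mu(f)\le f(q)$ for all $q\in Y\setminus Z$ and $\mu\in\delta(q)$.

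It is standard that the maximal probability of $Y\,\mathcal U Z$, as a function of the starting state, is the pointwise least $(Y,Z)$-certificate. A certificate *for $\Diamond P$* is one in which $Y=Q$ and $Z$ is the set of states labeled $P$.

**Proposition 2.1.** *Let $Y$ and $Z$ be unions of classes of $\equiv$, and let $f$ be constant on classes. Then $f$ is a $(Y,Z)$-certificate of $\mathcal M$ if and only if it is one of $\mathcal M_\equiv$.*

*Proof.* We have $[\mu](f)=\mu(f)$, so the two systems of inequalities coincide. ∎

Thus a $k$-state abstraction that proves $\mathcal P_{\le p}(\Diamond P)$ yields a certificate with at most $k$ values and $f(q_I)\le p$. Conversely, the level sets of such a certificate, split by labels, form an abstraction that proves the formula.

A *grid* is a finite set $V\subseteq[0,1]$ of rationals containing $0$ and $1$. Let $\lceil y\rceil_V$ be the least element of $V$ that is at least $y$. Once the grid is chosen, the best certificate is easy to find.

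**Proposition 2.2.** *For every grid $V$ there is a least $V$-valued $(Y,Z)$-certificate $f$. It can be computed in time polynomial in the sizes of $\mathcal M$ and $V$, and it satisfies $f(q)=\lceil\max_{\mu\in\delta(q)}\mu(f)\rceil_V$ on $Y\setminus Z$.*

*Proof.* Start with the indicator function of $Z$. While some $q\in Y\setminus Z$ has $f(q)<\lceil\max_\mu\mu(f)\rceil_V$, raise $f(q)$ to this number. By monotonicity, $f$ stays below every $V$-valued certificate, and the inequalities $f(q)\le\lceil\max_\mu\mu(f)\rceil_V$ on $Y\setminus Z$ are preserved. There are at most $|Q||V|$ raises. ∎

## 3. Constructing Small Abstractions

We construct one grid that can stand in for the values of every $k$-state abstraction. We then apply Proposition 2.2 to each until operator of the formula.

### 3.1 A Grid Containing All Patterns

Fix positive integers $s<E$. Let $F$ consist of the numbers $a2^{-e}\le\frac12$ with integers $0\le a<2^{s+1}$ and $0\le e\le E$. Put $\Lambda=F\cup\{1-x:x\in F\}$ and define
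$$V_0=\{0,1\},\qquad V_{d+1}=\bigcup_{\lambda\in\Lambda}\bigl(\lambda V_d\cup(\lambda+(1-\lambda)V_d)\bigr).$$
Each $V_d$ is a grid whose elements have at most $dE$ binary digits after the point, and
$$|V_d|\le 2\bigl(2^{s+3}(E+1)\bigr)^d.\tag{1}$$

**Lemma 3.1.** *Let $g_1,\dots,g_{2^d}$ have sum $1$, each being either $0$ or at least $2^{s-E}$. There are points $0=w_0\le\dots\le w_{2^d}=1$ in $V_d$ such that, for all $i$,*
$$(1-2^{-s})^dg_i\le w_i-w_{i-1}\le(1+2^{-s})^dg_i.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\lambda$ be the sum of the first half of the sequence. The smaller of $\lambda$ and $1-\lambda$ is $0$ or lies in $[2^{s-E},\frac12]$. Rounding it down to $s+1$ significant binary digits gives an element of $F$. Hence there is $\lambda'\in\Lambda$ with $|\lambda'-\lambda|\le2^{-s}\min(\lambda,1-\lambda)$.

If $\lambda>0$, the first half divided by $\lambda$ satisfies the hypothesis for $d-1$. Multiply the resulting points by $\lambda'$. If $\lambda=0$, then $\lambda'=0$, and we take all these points to be $0$. Treat the second half in the same way inside $[\lambda',1]$. Each gap acquires one further factor between $1-2^{-s}$ and $1+2^{-s}$. ∎

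### 3.2 Rounding Certificates

**Notation.** Let $k\ge2$ and $b\ge1$ be integers, and let $0<\varepsilon\le1$. Let $m=2^d$ be the least power of two greater than $k$, and put
$$\rho=\frac{\varepsilon}{8m},\quad\eta=\frac{\rho\,2^{-b}}m,\quad s=\Bigl\lceil\log\frac{2d}\rho\Bigr\rceil,\quad E=s+1+\Bigl\lceil(m+1)\log\frac1\eta\Bigr\rceil.$$
We write $V(k,\varepsilon,b)$ for the grid $V_d$ with these parameters. The bound (1) on its size is at least $k/\varepsilon$ and at most $(kb/\varepsilon)^{O(\log k)}$.

**Lemma 3.2.** *Suppose that all nonzero transition probabilities are at least $2^{-b}$. For every $(Y,Z)$-certificate $f$ with at most $k$ values, there is a $(Y,Z)$-certificate $\hat f\le(1+\varepsilon)f$ with values in $V(k,\varepsilon,b)$.*

*Proof.* Choose $0=v_0\le\dots\le v_m=1$ including all values of $f$, and put $g_i=v_i-v_{i-1}$. Give each state an index $j(q)$ with $f(q)=v_{j(q)}$, taking $j(q)=m$ on $Z$. Every nonnegative vector $x=(x_1,\dots,x_m)$ defines a function $f_x(q)=\sum_{i\le j(q)}x_i$, and $f=f_g$.

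Consider $q\in Y\setminus Z$ and $\mu\in\delta(q)$. Put $j=j(q)$ and $a_i=\mu(\{q':j(q')\ge i\})$. Each $a_i$ is $0$ or lies in $[2^{-b},1]$. Since $\mu(f_x)=\sum_ia_ix_i$, the inequality $\mu(f_x)\le f_x(q)$ is equivalent to
$$\mathrm{Up}(x):=\sum_{i>j}a_ix_i\ \le\ \sum_{i\le j}(1-a_i)x_i=:\mathrm{Down}(x).$$
We change $g$ in three steps, none of which depends on $q$ or $\mu$.

*Removing tiny gaps.* One of the $m+1$ disjoint intervals $[\eta^{t+1},\eta^t)$, $1\le t\le m+1$, contains no $g_i$. Put $\theta=\eta^t$, and obtain $g'$ from $g$ by replacing the entries below $\theta$ by $0$. The removed entries have sum at most $m\eta\theta=\rho2^{-b}\theta$. Hence $\mathrm{Up}(g')\le\mathrm{Down}(g')+\rho2^{-b}\theta$. As $\mathrm{Up}(g')$ is either $0$ or at least $2^{-b}\theta$, we get
$$(1-\rho)\,\mathrm{Up}(g')\le\mathrm{Down}(g').$$

*Creating slack.* Let $g''_i=(1-\rho)^{2i}g'_i/W$, where $W$ is chosen to make the sum $1$. Then $(1-\rho)^{2m+1}\le W\le1$, and
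$$\mathrm{Up}(g'')\le\frac{(1-\rho)^{2j+2}}W\mathrm{Up}(g')\le\frac{(1-\rho)^{2j+1}}W\mathrm{Down}(g')\le(1-\rho)\,\mathrm{Down}(g'').$$

*Moving to the grid.* The nonzero entries of $g''$ are at least $(1-\rho)^{2m}\theta\ge\eta^{m+1}/2\ge2^{s-E}$. Apply Lemma 3.1 to $g''$, and put $\hat g_i=w_i-w_{i-1}$. Since
$$\Bigl(\frac{1-2^{-s}}{1+2^{-s}}\Bigr)^d\ge1-2d\,2^{-s}\ge1-\rho,$$
we have $\mathrm{Up}(\hat g)\le\mathrm{Down}(\hat g)$. So $\hat f=f_{\hat g}$ is a certificate, and its values $w_{j(q)}$ lie in the grid. Finally,
$$\hat g_i\le(1-\rho)^{-(2m+2)}g_i\le\frac{g_i}{1-\varepsilon/2}\le(1+\varepsilon)g_i,$$
which gives $\hat f\le(1+\varepsilon)f$. ∎

### 3.3 Algorithm for Safe-PCTL

Figure 1 builds an abstraction from a grid $V$. The set $Z_\varphi$ over-approximates the states that satisfy $\varphi$.

> Let $\psi=\neg\varphi_0$. Process the liveness subformulas $\varphi$ of $\varphi_0$ from the inside out.
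>
> - For a constant or literal, $Z_\varphi$ is the set of states satisfying it.
> - For $\wedge$ and $\vee$, take the intersection and the union.
> - For $\varphi=\neg\mathcal P_{\triangleleft p}(\mathsf X\varphi_1)$, put $q$ in $Z_\varphi$ if $\mu(Z_{\varphi_1})\triangleleft p$ fails for some $\mu\in\delta(q)$.
> - For $\varphi=\neg\mathcal P_{\triangleleft p}(\varphi_1\mathcal U\varphi_2)$, compute the least $V$-valued $(Z_{\varphi_1},Z_{\varphi_2})$-certificate $f_\varphi$. Put $q$ in $Z_\varphi$ if $f_\varphi(q)\triangleleft p$ fails.
>
> Return the abstraction $\mathcal A_V$ that merges states which agree on their labels, on all sets $Z_\varphi$ and on all functions $f_\varphi$.

*Fig. 1. The abstraction determined by a grid.*

**Theorem 3.3.** *There is a deterministic polynomial time algorithm that, given an MDP $\mathcal M$ and a safety formula $\psi$ that it satisfies, returns an abstraction proving $\psi$, with the following guarantee. Suppose that $\psi$ has $r\ge1$ probabilistic operators and that the nonzero transition probabilities are at least $2^{-b}$, where $b\ge1$. For all $k\ge2$ and $0<\varepsilon\le1$, if some abstraction with at most $k$ states proves $\psi$ with margin $\varepsilon$, then the returned abstraction has at most $(kb/\varepsilon)^{O(r\log k)}$ states.*

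*Proof.* We first analyze Figure 1.

**Claim 1.** *For every grid $V$, if $[q]$ satisfies $\varphi$ in $\mathcal A_V$, then $q\in Z_\varphi$.*

We use induction on $\varphi$. The propositional cases are immediate. If $[q]$ satisfies $\neg\mathcal P_{\triangleleft p}(\mathsf X\varphi_1)$, then by induction $\mu(Z_{\varphi_1})\triangleleft p$ fails for a transition $\mu$ of some $q'\in[q]$. So $q'\in Z_\varphi$, and hence $q\in Z_\varphi$. In the until case, the maximal probability of $\varphi_1\mathcal U\varphi_2$ at $[q]$ is at most that of $Z_{\varphi_1}\mathcal UZ_{\varphi_2}$. By Proposition 2.1 the latter is at most $f_\varphi(q)$. This proves the claim.

**Claim 2.** *Let $\mathcal B$ be an abstraction with at most $k$ states, and let $V=V(k',\varepsilon',b)$ with $k'\ge k$ and $\varepsilon'\le\varepsilon$. If $q\in Z_\varphi$, then the class of $q$ in $\mathcal B$ satisfies $\varphi^\varepsilon$.*

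Again we use induction. Let $S_i$ be the set of concrete states whose class in $\mathcal B$ satisfies $\varphi_i^\varepsilon$, so that $Z_{\varphi_i}\subseteq S_i$. In the case of $\mathsf X$, if $\mu(Z_{\varphi_1})\triangleleft p$ fails, so does $\mu(S_1)\triangleleft p/(1+\varepsilon)$.

In the until case, let $v(q)$ be the maximal probability of $\varphi_1^\varepsilon\,\mathcal U\varphi_2^\varepsilon$ at the class of $q$ in $\mathcal B$. By Proposition 2.1, $v$ is an $(S_1,S_2)$-certificate with at most $k$ values. It is also a $(Z_{\varphi_1},Z_{\varphi_2})$-certificate, because the inequalities hold trivially wherever $v=1$. Lemma 3.2 gives $f_\varphi\le(1+\varepsilon)v$. So if $f_\varphi(q)\triangleleft p$ fails, then $v(q)\triangleleft p/(1+\varepsilon)$ fails. This proves the claim.

If $\mathcal B$ satisfies $\psi^\varepsilon$, then $q_I\notin Z_{\varphi_0}$ by Claim 2, and $\mathcal A_V$ proves $\psi$ by Claim 1. The existence of $\mathcal B$ shows that there are at most $k$ distinct labels. Each probabilistic operator multiplies the number of classes by at most $|V|$, and the Boolean connectives split no class. So $\mathcal A_V$ has at most $k|V|^r$ states.

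The algorithm reads the least admissible integer $b$ from $\mathcal M$. It runs Figure 1 with $V(k',\varepsilon',b)$ for all powers of two $k'\ge2$ and $1/\varepsilon'\ge1$ for which the bound (1) is at most $|Q|$. There are $O(\log^2|Q|)$ such pairs, and each takes polynomial time. Among the results and $\mathcal M$ itself, it returns the smallest that satisfies $\psi$.

Given $k$ and $\varepsilon$, consider the pair with $k\le k'<2k$ and $\varepsilon/2<\varepsilon'\le\varepsilon$. If this pair is tried, the preceding analysis applies. If it is not, then $|Q|$ is smaller than the bound (1), and $\mathcal M$ is small enough. ∎

## 4. Hardness of Finding Small Abstractions

We now show that the exponent $\log k$ belongs to the problem and not to our method. Fix an integer $c\ge2$, and put $\beta=2^{-c}$.

**Definition.** An MDP is *simple* if its nonzero transition probabilities lie in $\{\frac13,\frac12,\frac23,1\}$ and its only proposition $P$ holds in exactly one state. An algorithm *achieves size $S(k)$* if the following holds for all sufficiently large $k$. Given $k$ and a simple MDP for which some abstraction with at most $k$ states proves $\mathcal P_{\le\beta}(\Diamond P)$, it returns an abstraction with at most $S(k)$ states that proves $\mathcal P_{\le1-\beta}(\Diamond P)$.

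**Theorem 4.1.**

1. *A polynomial time algorithm achieves size $k^{O(\log k)}$.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$, no polynomial time algorithm achieves size $k^{(\log k)/200}$.*
3. *Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm achieves size $k^C$ for any constant $C$.*

Part 1 is Theorem 3.3 with $r=\varepsilon=1$ and $b=2$. For the other parts we build an MDP that evaluates a monotone circuit. A certificate can evaluate all the gates with very few values. To set an input to true, however, its values must contain a pattern specific to that input.

### 4.1 Counting Patterns

Fix an integer $H$ and numbers $0<\tau,\xi<1$.

**Definition.** A *cube of type $I\subseteq\{1,\dots,H\}$* is a set of reals defined as follows. A cube of type $\emptyset$ is a single point. For $e=\min I$, a cube of type $I$ is a set $X_0\cup X_1$ of diameter at most $6\tau^e$, where $X_0$ and $X_1$ are cubes of type $I\setminus\{e\}$ and $\min X_1-\max X_0\ge\xi\tau^e$.

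**Lemma 4.2.** *A finite set $B$ of reals with $6\tau|B|\le\xi$ contains cubes of at most $|B|$ different types.*

*Proof.* We show by downward induction on $e$ that every nonempty $B'\subseteq B$ contains cubes of at most $|B'|$ types $I\subseteq\{e,\dots,H\}$. For $e=H+1$ there is only one type.

For the inductive step, sort $B'$ and cut it into clusters at every gap larger than $6\tau^{e+1}$. Each cluster has diameter less than $6\tau^{e+1}|B|\le\xi\tau^e$. Let $I\subseteq\{e+1,\dots,H\}$, and let $n_I$ be the number of clusters that contain a cube of type $I$.

A cube of type $I$ has diameter at most $6\tau^{e+1}$, so it lies within one cluster. The two halves of a cube of type $I\cup\{e\}$ are at least $\xi\tau^e$ apart, so they lie in different clusters. Hence at most $n_I$ of the two types $I$ and $I\cup\{e\}$ occur in $B'$. The induction hypothesis, applied to each cluster, gives $\sum_In_I\le|B'|$. ∎

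### 4.2 From Circuits to MDPs

Our circuits consist of AND and OR gates of fan-in two and the constants $0$ and $1$. The *weight* of an assignment is its number of true inputs.

**Proposition 4.3.** *Let $\mathcal C$ be a circuit of depth $D\ge1$ with inputs $X_a$, $a\in\{1,\dots,N\}^d$, and let $N,K\ge2$. In time polynomial in $|\mathcal C|$, $N^d$ and $\log K$ one can construct a simple MDP with the following properties.*

1. *If $\mathcal C$ has a satisfying assignment of weight at most $W$, where $W\ge1$, then an abstraction with $O(W2^ddN(D+\log K))$ states proves $\mathcal P_{\le\beta}(\Diamond P)$.*
2. *If an abstraction with fewer than $K$ states proves $\mathcal P_{\le1-\beta}(\Diamond P)$, then $\mathcal C$ has a satisfying assignment of weight less than $K$.*

*Proof.* Put
$$H=dN,\quad R=D+c+3,\quad\xi=\beta2^{-R},\quad\ell=R+c+3+\lceil\log K\rceil,\quad\tau=2^{-\ell}.$$
Then $\tau\le\xi/(8K)$.

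*The words.* For $1\le e\le H$, let $T_e$ be the sequence
$$\tau^H,\ 2\tau^H,\ \dots,\ \tau^e/2,\ \tau^e,\ \tau^e/2,\ \dots,\ 2\tau^H,\ \tau^H,$$
which has a single entry if $e=H$. Its sum lies in $[\tau^e,3\tau^e]$.

For an index $a=(a_1,\dots,a_d)$, put $e_j=(j-1)N+a_j$. Then $e_1<\dots<e_d$, and the set $I_a=\{e_1,\dots,e_d\}$ determines $a$. Let $U_{d+1}$ be the empty sequence, and let $U_j$ be the concatenation $U_{j+1}T_{e_j}U_{j+1}$. The sum of $U_j$ is at most $3\tau^{e_j}\sum_{i\ge0}(2\tau)^i\le6\tau^{e_j}$. The *word* of $a$ is
$$(\gamma_1,\dots,\gamma_J)=(1,\tfrac12,\dots,\tau^H)\ U_1\ (\tau^H,\dots,\tfrac12,1).$$
Its length $J$ is $O(2^d\ell H)$ and its sum $\Gamma$ is less than $8$. Consecutive entries have ratio $\frac12$, $1$ or $2$.

*The MDP.* There is an absorbing state $\bot$, and there are states $t_0,\dots,t_R$. The state $t_0$ is initial, and $t_R$ is absorbing and labeled $P$. The remaining states and transitions are as follows.

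- Each index $a$ has its own *ladder* of states $u_1,\dots,u_{J-1}$. We write $u_0=\bot$ and $u_J=t_0$. For $0<i<J$, the state $u_i$ moves to $u_{i+1}$ with probability $\gamma_i/(\gamma_i+\gamma_{i+1})$, and to $u_{i-1}$ otherwise.
- The input $X_a$ is identified with the state $u_{J-1}$ of its ladder. The constant $1$ is identified with $\bot$, and the constant $0$ with $t_0$.
- An AND gate is a state with two transitions, each going to one of its arguments with probability $1$.
- An OR gate is a state with one transition, going to each argument with probability $\frac12$.
- For $i<R$, the state $t_i$ moves to $t_{i+1}$ and to the output gate with probability $\frac12$ each.

This MDP is simple. Given a function $f$, define the *slopes* of a ladder by $s_i=(f(u_i)-f(u_{i-1}))/\gamma_i$. The certificate inequalities at the states of the ladder say exactly that
$$s_1\ge s_2\ge\dots\ge s_J.\tag{2}$$

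*Proof of part 1.* Fix a satisfying assignment of weight at most $W$. Put $f(\bot)=0$ and $f(t_0)=\beta$. On the ladder of a false input put $f(u_i)=\beta$ for $i\ge1$. On the ladder of a true input put $f(u_i)=\beta(\gamma_1+\dots+\gamma_i)/\Gamma$. In both cases (2) holds, and true inputs have $f(X_a)\le\beta(1-2^{-3})$.

Give false gates the value $\beta$. Give a true gate of height $j$ the value $\beta(1-2^{-j-3})$, where inputs and constants have height $0$. All these values are at most $\beta$, and a true argument of a gate of height $j$ has value at most $\beta(1-2^{-j-2})$. So the inequalities hold at all gates.

Let $o\le\beta(1-2^{-D-3})$ be the value of the output gate, and put $f(t_i)=o+2^{i-R}(1-o)$ for $1\le i\le R$. The inequalities at $t_1,\dots,t_{R-1}$ are equalities. The one at $t_0$ reads $o+2^{-R}(1-o)\le\beta$, and it holds because $2^{-R}=\beta2^{-D-3}$.

Thus $f$ is a certificate with $f(t_0)=\beta$ and $O(W2^d\ell H+D+R)$ values. Its level sets form the required abstraction.

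*Proof of part 2.* Proposition 2.1 gives a certificate $f$ with fewer than $K$ values and $p:=f(t_0)\le1-\beta$. Let $o$ be its value at the output gate. The inequalities at $t_0,\dots,t_{R-1}$ give $p-o\ge2^{-R}(1-o)$. In particular $o\le p\le1-\beta$, and therefore $p-o\ge\xi$.

Let $\bar f=\min(f,p)$. It satisfies the certificate inequalities at all gates and ladder states, and its set $B$ of values has fewer than $K$ elements. Let $S$ be the set of indices $a$ with $\bar f(X_a)\le p-\xi$.

If an AND gate has $\bar f\le p-\xi$, so do both of its arguments. If an OR gate has $\bar f\le p-\xi$, so does at least one argument. The constant $0$ has value $p$. By induction, every gate with $\bar f\le p-\xi$ is true when the inputs in $S$ are true. So $S$ satisfies $\mathcal C$.

Let $a\in S$, and take slopes with respect to $\bar f$. Since $\gamma_1=\gamma_J=1$, we have $s_1\le1$ and $s_J\ge\xi$. By (2), all slopes of this ladder lie in $[\xi,1]$.

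We claim that the values of $\bar f$ on the stretch of the ladder spanned by any occurrence of $U_j$ contain a cube of type $\{e_j,\dots,e_d\}$. For $j=d+1$ the stretch is one state. For $j\le d$, the function $\bar f$ rises by at least $\xi\tau^{e_j}$ along the copy of $T_{e_j}$ between the two copies of $U_{j+1}$. It rises by at most $6\tau^{e_j}$ along the whole stretch. The claim follows by downward induction.

So $B$ contains a cube of type $I_a$ for every $a\in S$. By Lemma 4.2, $|S|\le|B|<K$. ∎

### 4.3 Circuits with a Large Gap

We need circuits whose minimum weight is either a fixed polynomial in $n$ or at least $n^d$. We obtain them by combining a code, in the spirit of Umans [1999], with hashing, in the spirit of Marx [2013].

Let $1\le d\le\log n$. Let $N$ be a prime with $n^3<N\le2n^3$, let $\mathbb F$ be the field of order $N$, and let $\omega$ generate $\mathbb F^*$. For a polynomial $h$ over $\mathbb F$ and $y\in\mathbb F$, put
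$$E_y(h)=\bigl(h(y),h(\omega y),\dots,h(\omega^{d-1}y)\bigr).$$
The next lemma is the list-size argument for folded Reed–Solomon codes [Guruswami and Rudra 2008; Guruswami et al. 2009].

**Lemma 4.4.** *If $S\subseteq\mathbb F^d$ and $|S|<n^d$, then at most $N^d$ polynomials $h$ of degree less than $n$ satisfy $E_y(h)\in S$ for all $y\in\mathbb F$.*

*Proof.* By counting coefficients, some nonzero polynomial $\Phi$ in $d$ variables, of degree less than $n$ in each, vanishes on $S$. For $h$ as in the statement, $\Phi(h(Y),\dots,h(\omega^{d-1}Y))$ has degree less than $dn^2<N$ and vanishes on $\mathbb F$. So it is the zero polynomial.

The polynomial $Y^{N-1}-\omega$ is irreducible over $\mathbb F$ [Guruswami and Rudra 2008]. In the field $\mathbb F[Y]/(Y^{N-1}-\omega)$ we have $h(Y)^N=h(Y^N)=h(\omega Y)$. Hence $h$, as an element of this field, is a root of $\Phi(Z,Z^N,\dots,Z^{N^{d-1}})$. This polynomial is nonzero because $n\le N$, and its degree is less than $N^d$. Distinct $h$ give distinct field elements. ∎

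**Lemma 4.5.** *Given a 3-CNF formula $\chi$ with $n$ variables and at most $n$ clauses, one can construct in time $n^{O(d)}$ a circuit of depth $O(nd\log n)$ with inputs $X_a$, $a\in\mathbb F^d$, with the following properties. If $\chi$ is satisfiable, the circuit has a satisfying assignment of weight at most $nN$. Otherwise it has none of weight less than $n^d$.*

*Proof.* View a string $x\in\{0,1\}^i$ both as an assignment to the first $i$ variables and as the polynomial $\sum_jx_jY^{j-1}$. A *test* $\vartheta$ is an element of $\mathbb F$ or a clause of $\chi$. The *result* of $y\in\mathbb F$ on $x$ is $E_y(x)$. The result of a clause is $1$ if $x$ makes one of its literals true, and $0$ otherwise. In both cases the result on $xz$, for a bit $z$, is determined by $i$, $z$ and the result on $x$. The result on the empty string is zero.

For a prime $\pi$, the *fingerprint* of $x$ is $\sum_jx_j2^{j-1}\bmod\pi$. For each of the first $2n^2N^{2d}$ primes $\pi$, we build gates $G(i,u)$ and $T(i,u,\vartheta,a)$. Here $0\le i\le n$, $u$ is a residue modulo $\pi$, and $a$ is a possible result of $\vartheta$.

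The gates with $i=0$ are constants: $G(0,u)$ is true if and only if $u=0$, and $T(0,u,\vartheta,a)$ is true if and only if $u=0$ and $a=0$. For $i\ge1$, put
$$T(i,u,\vartheta,a)=\bigvee_{u',a',z}\bigl(T(i-1,u',\vartheta,a')\wedge G(i-1,u')\bigr),$$
$$G(i,u)=\bigwedge_{y\in\mathbb F}\ \bigvee_{a\in\mathbb F^d}\bigl(T(i,u,y,a)\wedge X_a\bigr).$$
The first disjunction ranges over the triples for which appending $z$ as the $i$th bit turns fingerprint $u'$ into $u$ and result $a'$ into $a$. The output is the conjunction, over all the primes $\pi$, of
$$\bigvee_u\ \bigwedge_{\text{clauses }\vartheta}T(n,u,\vartheta,1).$$
The circuit has size $n^{O(d)}$ and $O(n)$ layers. Replacing each gate by a binary tree gives the stated depth.

Suppose that $x$ satisfies $\chi$. Set to true the at most $nN$ inputs indexed by $E_y(x_1\dots x_i)$, for $y\in\mathbb F$ and $1\le i\le n$. By induction on $i$, the gates that carry the actual fingerprint and results of $x_1\dots x_i$ are true for every $\pi$. So the output is true.

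Conversely, suppose that a set $S$ of fewer than $n^d$ inputs satisfies the circuit. Let $\mathcal L_0=\mathcal K_0$ consist of the empty string. For $i\ge1$, put
$$\mathcal L_i=\{x\in\{0,1\}^i:E_y(x)\in S\text{ for all }y\},\qquad\mathcal K_i=\mathcal L_{i-1}\times\{0,1\}.$$
By Lemma 4.4, $|\mathcal K_i|\le2N^d$. Two distinct strings of length $i\le n$ have equal fingerprints for fewer than $n$ primes. So for one of our primes the fingerprint is injective on every $\mathcal K_i$. Fix this prime.

**Claim.** *(a) If $T(i,u,\vartheta,a)$ is true, then some $x\in\mathcal K_i$ has fingerprint $u$ and result $a$ under $\vartheta$. (b) If $G(i,u)$ is true, then some $x\in\mathcal K_i\cap\mathcal L_i$ has fingerprint $u$.*

Both parts hold for $i=0$. For (a) with $i\ge1$, take a true disjunct. Parts (a) and (b) for $i-1$ give two strings of $\mathcal K_{i-1}$ with fingerprint $u'$. By injectivity they are one string $x'$, which has result $a'$ and belongs to $\mathcal L_{i-1}$. Then $x=x'z$ is as required.

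For (b), part (a) gives for each $y$ a string of $\mathcal K_i$ with fingerprint $u$ whose image under $E_y$ lies in $S$. By injectivity all these strings are equal, so this string belongs to $\mathcal L_i$. This proves the claim.

Since the output is true, there is $u$ such that $T(n,u,\vartheta,1)$ is true for every clause $\vartheta$. By (a), the unique string of $\mathcal K_n$ with fingerprint $u$ satisfies $\chi$. ∎

### 4.4 The Lower Bound

*Proof of Theorem 4.1, parts 2 and 3.* Let $\chi$ be a 3-CNF formula. By adding unused variables, we may assume that it has $n$ variables and at most $n$ clauses, with $n$ large. For $d\le\log n$, apply Lemma 4.5 and then Proposition 4.3 with $K=n^d$. This takes time $n^{O(d)}$.

If $\chi$ is satisfiable, then $\mathcal P_{\le\beta}(\Diamond P)$ is proved by an abstraction with
$$O(nN\cdot2^d\cdot dN\cdot nd\log n)=O(n^9\log^3n)$$
states, which is at most $k:=n^{10}$. If $\chi$ is unsatisfiable, no abstraction with fewer than $n^d$ states proves $\mathcal P_{\le1-\beta}(\Diamond P)$. An algorithm achieving a size $S(k)<n^d$ therefore decides $\chi$: we run it for its allotted time and model check its output.

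For part 2, take $d=\lfloor\log n\rfloor$ and note that $k^{(\log k)/200}=n^{(\log n)/2}<n^d$. For part 3, take the constant $d=\lceil10C\rceil+1$. ∎

**Remark.** The proof of Proposition 4.3(2) uses the abstraction only to obtain a certificate with few values. So the lower bound also applies to any method that searches directly for inductive upper bounds with few distinct values.

## 5. Refinement for MDPs of Bounded Duration

The ladders of Section 4 take exponentially long to cross. We now show that when executions are short, polynomially many states suffice and the margin may be exponentially small.

In this section $P$ is the only proposition, $Z$ is the set of states labeled $P$, and certificates are for $\Diamond P$. A state is *dead* if it has no path to $Z$. Let $Y$ be the set of states that are neither dead nor in $Z$. The MDP has *expected duration at most $h$*, for an integer $h\ge1$, if from every state and under every scheduler the expected number of steps before leaving $Y$ is at most $h$.

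### 5.1 Algorithm for Refinement

Given $0<\varepsilon\le1$, put
$$\lambda=\lceil\log(4h/\varepsilon)\rceil,\qquad\theta=2^{-\lambda},\qquad T=2h\lambda,\qquad\eta=\frac1{39T}.$$
The loop maintains a set $C\supseteq\{0,1\}$ of *centers*, which are guesses for the values of the unknown abstraction. The grid $V(C)$ consists of $C$ and all points $z\pm\theta(1+\eta)^j$ in $[0,1]$, for $z\in C$ and integers $j\ge0$. It has $O(|C|h\lambda^2)$ points. The points around the center nearest to $y$ show that
$$\lceil y\rceil_{V(C)}-y\le\max\bigl(\theta,\ \eta\operatorname{dist}(y,C)\bigr)\qquad(0\le y\le1).\tag{3}$$

The loop is shown in Figure 2. The scheduler chosen in step 2 plays the role of a spurious counterexample. It reaches $Z$ with probability $g(q_I)-R$, where $R=\sum_qn(q)e(q)$, and the refinement is directed at the places where the excess $R$ arises.

> Initially $C=\{0,1\}$. Repeat:
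>
> 1. Compute the least $V(C)$-valued certificate $g$. If $g(q_I)\le p+\varepsilon$, return its level sets, split by labels.
> 2. For $q\in Y$, choose $\mu_q\in\delta(q)$ maximizing $\mu(g)$. Put $y(q)=\mu_q(g)$ and $e(q)=g(q)-y(q)$.
> 3. Under these choices, compute the expected number $n(q)$ of visits to $q$ before leaving $Y$, starting from $q_I$. Let $\nu$ be the probability distribution on $Y$ proportional to $n(q)e(q)$.
> 4. For $j=1,\dots,2k$, add to $C$ the least $z$ with $\nu(\{q:y(q)\le z\})\ge j/(2k)$.

*Fig. 2. Refinement guided by a spurious scheduler.*

**Theorem 5.1.** *Suppose that $\mathcal M$ has expected duration at most $h$ and that some abstraction with at most $k$ states proves $\mathcal P_{\le p}(\Diamond P)$. Then the loop in Figure 2 stops after at most $k\lambda$ refinements. It returns an abstraction with $O(k^2h\lambda^3)$ states in which the maximal probability of $\Diamond P$ is at most $p+\varepsilon$. Its running time is polynomial in the input size, $k$, $h$ and $\log(1/\varepsilon)$.*

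*Proof.* Let $f$ be the certificate given by the $k$-state abstraction, changed to $0$ on the dead states. It is still a certificate, it has at most $k$ values on $Y$, and $f(q_I)\le p$. We show that each refinement at least halves $\operatorname{dist}(v,C)$ for one of these values $v$ with $\operatorname{dist}(v,C)>\theta$. This can happen at most $\lambda$ times for each value.

Consider a round with $g(q_I)>p+\varepsilon$. Put $x=g-f$, and put $s(q)=f(q)-\mu_q(f)\ge0$ for $q\in Y$. Then $x=0$ outside $Y$, and on $Y$
$$x(q)=\mu_q(x)+e(q)-s(q).$$
Hence $x(q)$ is the expected sum of $e-s$ along a run from $q$ until it leaves $Y$. In particular, $x(q_I)=R-\sum_qn(q)s(q)>\varepsilon$. So $R>\varepsilon$ and $\sum_qn(q)s(q)<R$.

It follows that, for a run from $q_I$ stopped on leaving $Y$, the expectation of $|x|$ at any fixed time is at most $\sum_qn(q)(e(q)+s(q))\le2R$. By Markov's inequality, each block of $2h$ steps leaves $Y$ with probability at least $\frac12$. So the expected number of visits to $Y$ from time $T$ on is at most $h2^{-\lambda}\le R$. Since $|x|\le1$, we obtain
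$$\sum_qn(q)|x(q)|\le2TR+R\le3TR.\tag{4}$$

Call $q\in Y$ *good* if $|x(q)|\le12Te(q)$ and $e(q)>\theta$. By (4), the first condition fails on a set of $\nu$-measure at most $\frac14$. The second fails on a set of $\nu$-measure at most $h\theta/R\le\frac14$. So the good states have measure at least $\frac12$.

Let $q$ be good, and put $v=f(q)$. By Proposition 2.2 and (3), $\theta<e(q)\le\eta\operatorname{dist}(y(q),C)$. Therefore
$$|y(q)-v|\le|x(q)|+e(q)\le13Te(q)\le\tfrac13\operatorname{dist}(y(q),C).$$
The triangle inequality now gives
$$\operatorname{dist}(v,C)\ge\tfrac23\operatorname{dist}(y(q),C)>\theta\qquad\text{and}\qquad|y(q)-v|\le\tfrac12\operatorname{dist}(v,C).$$

There are at most $k$ values $v$. So for one of them, with $\operatorname{dist}(v,C)>\theta$, the closed interval of radius $\frac12\operatorname{dist}(v,C)$ around $v$ contains $y(q)$ with $\nu$-probability at least $1/(2k)$. Such an interval contains one of the quantiles added in step 4. Hence $\operatorname{dist}(v,C)$ is at least halved.

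We conclude that $|C|\le2+2k^2\lambda$ throughout, which gives the size bound. The bound on the probability follows from Proposition 2.1. In each round, a common denominator of the grid is multiplied by at most a common denominator of the transition probabilities. So all numbers have polynomial length. ∎

If $k$ is unknown, one tries $k=1,2,4,\dots$ and abandons each attempt after $k\lambda$ refinements.

### 5.2 Removing the Margin

The logarithmic dependence on $\varepsilon$ gives an exact result when $Y$ contains no cycle.

**Theorem 5.2.** *Suppose that every path within $Y$ has at most $h$ states, and that all transition probabilities are multiples of $1/B$, for an integer $B\ge2$. If some abstraction with at most $k$ states proves $\mathcal P_{\le p}(\Diamond P)$, then an abstraction with $O(k^2h^7\log^3B)$ states that proves the same formula can be found in polynomial time.*

*Proof.* Take the least admissible $h$ and $B$. Let the *height* of $q\in Y$ be the largest number of states on a path from $q$ within $Y$.

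Given a certificate $f$ that vanishes on the dead states, form the following abstraction. The set $Z$ is one class, the dead states form another, and $Y$ is divided by height and by the value of $f$. By Proposition 2.1, its maximal probability of $\Diamond P$ is at most $f(q_I)$. Transitions within $Y$ decrease the height, so by induction this probability is a multiple of $B^{-h}$.

Let $p_0$ be the largest multiple of $B^{-h}$ not exceeding $p$. Apply the construction to the certificate $f$ from the proof of Theorem 5.1. It shows that at most $kh+2$ states suffice to prove $\mathcal P_{\le p_0}(\Diamond P)$.

Now run the loop with threshold $p_0$ and $\varepsilon=B^{-h}/2$, and apply the construction to its last certificate $g$. The resulting probability is a multiple of $B^{-h}$ and is at most $p_0+\varepsilon$, so it is at most $p_0$. Here $\lambda=O(h\log B)$, and the number of states is $h\cdot O((kh)^2h\lambda^3)$. ∎

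## 6. Related Work

**Abstraction-Refinement:** CEGAR is due to Clarke et al. [2000], who also showed that finding the coarsest refinement for a given spurious counterexample is NP-hard in their setting. Refinement procedures for MDPs were given by D'Argenio et al. [2001], Hermanns et al. [2008], Chadha and Viswanathan [2008] and Kattenbelt et al. [2010]. Hermanns et al. use schedulers as counterexamples, and Kattenbelt et al. use computed values and strategies to decide where to split. To our knowledge, none of these procedures has a guarantee relative to the smallest abstraction that proves the property.

**Small Counterexamples and Certificates:** Chadha and Viswanathan [2008] proved that smallest counterexamples are hard to compute and to approximate. Funke et al. [2020] proved NP-completeness for acyclic Markov chains and related small witnessing subsystems to certificates with small support. Those results concern evidence that a property fails. Abstractions are evidence that it holds, and their size corresponds to the number of distinct values of a certificate rather than to its support.

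**Quasi-Polynomial Constructions:** The grid of Section 3.1 is modeled on the universal trees used for parity games [Jurdziński and Lazić 2017; Czerwiński et al. 2019]. Lemma 4.2 plays the part of the lower bound for such trees, and its proof follows the induction behind the reverse Sauer inequality [Bollobás and Radcliffe 1995]. Multiplying the gaps between sorted values by monotone factors before rounding them, as in Lemma 3.2, also appears in recent work on concurrent stochastic games [Asadi and Chatterjee 2026; arXiv:2612.28612]. That work concerns the complexity of approximating values. In our problem the values can be computed in polynomial time, and the quantity to be bounded is the size of a proof.

**Other Techniques:** Umans [1999] used dispersers to create gaps for circuits that accept monotone sets. Marx [2013] used perfect hashing to create gaps for monotone circuits, and Guruswami et al. [2026] sharpened his bounds. Lemma 4.5 combines these two ideas to obtain the depth and input structure that Proposition 4.3 needs. Choosing new centers according to their share of the current error, as in Figure 2, is the idea behind the seeding method of Arthur and Vassilvitskii [2007].

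## 7. Conclusions and future work

For a fixed safety formula, a fixed margin and transition probabilities bounded away from zero, not knowing the right $k$-state abstraction costs a blow-up to at most $k^{O(\log k)}$ states. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$, no polynomial time procedure does essentially better, even for reachability.

Three questions remain. First, we removed the margin only for reachability in acyclic MDPs, and we do not know whether a quasi-polynomial bound holds without it in general. Second, the lower bound uses nondeterminism for AND gates, so it leaves open whether polynomial size can be achieved for Markov chains. Third, our algorithms compute on the concrete state space. They show that a small proof can be found, but they do not avoid exploring the model. Every intermediate function takes few values, which makes symbolic versions worth studying.

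## References

Arthur, D. and Vassilvitskii, S. 2007. k-means++: The advantages of careful seeding. In *Proc. SODA*.

arXiv:2612.28612. 2026. Approximating the values of concurrent stochastic games in polynomial time. Preprint.

Asadi, A. and Chatterjee, K. 2026. The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447.

Baier, C. and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Bianco, A. and de Alfaro, L. 1995. Model checking of probabilistic and nondeterministic systems. In *Proc. FSTTCS*.

Bollobás, B. and Radcliffe, A. J. 1995. Defect Sauer results. *J. Combin. Theory Ser. A* 72.

Chadha, R. and Viswanathan, M. 2008. A counterexample guided abstraction-refinement framework for Markov decision processes. arXiv:0807.1173. Journal version: *ACM Trans. Comput. Logic* 12, 2010.

Clarke, E., Grumberg, O., Jha, S., Lu, Y., and Veith, H. 2000. Counterexample-guided abstraction refinement. In *Proc. CAV*.

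Czerwiński, W., Daviaud, L., Fijalkow, N., Jurdziński, M., Lazić, R., and Parys, P. 2019. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In *Proc. SODA*.

D'Argenio, P. R., Jeannet, B., Jensen, H. E., and Larsen, K. G. 2001. Reachability analysis of probabilistic systems by successive refinements. In *Proc. PAPM-PROBMIV*.

Funke, F., Jantsch, S., and Baier, C. 2020. Farkas certificates and minimal witnesses for probabilistic reachability constraints. In *Proc. TACAS*. arXiv:1910.10636.

Guruswami, V., Lin, B., Ren, X., and Zheng, X. 2026. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Guruswami, V. and Rudra, A. 2008. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Trans. Inform. Theory* 54.

Guruswami, V., Umans, C., and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.

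Hermanns, H., Wachter, B., and Zhang, L. 2008. Probabilistic CEGAR. In *Proc. CAV*.

Jurdziński, M. and Lazić, R. 2017. Succinct progress measures for solving parity games. In *Proc. LICS*.

Kattenbelt, M., Kwiatkowska, M., Norman, G., and Parker, D. 2010. A game-based abstraction-refinement framework for Markov decision processes. *Formal Methods in System Design* 36.

Marx, D. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79.

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. FOCS*.
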